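\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\TWD}{\Theta_{\mathrm{WD}}}
\newcommand{\awd}{a_{\mathrm{wd}}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Regret}{\mathfrak{R}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\begin{document}

\title{Learning under Weak Dominance: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Screening and diagnostic systems often run a cascade of costly tests and never find out which tests were right. Hanawal, Szepesv\'ari and Saligrama modelled this as unsupervised sensor selection (USS). Their main theorem says that the weakly dominant instances form a learnable class, and that this class is essentially maximal. We derive both parts from a single triangle inequality, with Hoeffding's bound as the only outside tool. The learnability proof uses no gaps or margins. It therefore covers the whole class, including the boundary that later work excluded, and gives regret $O(n^{2/3}\sqrt{\log n})$ uniformly. The maximality statement as originally printed is false for three sensors. We give a counterexample, and we prove the statement in every case in which it is true.
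\end{abstract}

\section{Introduction}
A clinic or a security checkpoint typically applies its tests in a fixed order, cheapest first, and must decide how far down the list to go. The best stopping point depends on the error rates of the tests. When the true state is never revealed, these rates cannot be measured, although one can still measure how often two tests disagree.

Hanawal, Szepesv\'ari and Saligrama \cite{HSS16} call this problem Unsupervised Sensor Selection (USS). They introduce a condition, weak dominance, under which disagreements determine the best test. Their main result has two parts. The class $\TWD$ of weakly dominant instances admits sublinear regret \cite[Corollary~2]{HSS16}, and it is essentially maximal with this property \cite[Theorem~2]{HSS16}.

We give a short proof of each part. For learnability, we do not try to identify the optimal test. The learner stops at the first test that meets the weak dominance inequalities up to a small tolerance. The optimal test meets them, so the learner does not stop too late. If it stops too early, one of the inequalities it has just checked bounds its loss. For maximality, we compare two instances with the same sensor distribution and observe that they share no optimal action.

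The maximality statement needs one correction. As printed, it concerns every sensor distribution in the domain of a certain selector $\awd$, and in that generality it is false (Proposition~\ref{prop:counter}). We prove it for the sensor distributions of weakly dominant instances, which are the ones the original argument treats, and we show that it fails for all others (Proposition~\ref{prop:sharp}). The printed statement does hold for two sensors, and for any number of sensors if the error rates are not required to be ordered (Proposition~\ref{prop:domain}).

Sections~\ref{sec:background} and~\ref{sec:setup} fix the notation and the model. Section~\ref{sec:learn} states the two theorems and gives the deterministic arguments. Section~\ref{sec:algo} gives the algorithm and sums its regret.

\subsection{Related Work}
Result numbers for \cite{HSS16} refer to the arXiv paper; the conference version is \cite{HSS17}. The proof in \cite{HSS16} has three stages. It equates learnability with the existence of a sound selector (Proposition~1), shows that the two-sided selector $\awd$ is well defined and sound (Propositions~2, 5 and~6), and shows that it is unique by modifying the conditional law of the label (Proposition~8). We need none of these stages.

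Verma, Hanawal, Szepesv\'ari and Saligrama \cite{VHSS19} make the weak dominance inequalities strict. They analyse an upper confidence algorithm by counting plays on each side of the optimal action in terms of the margins in those inequalities, and they refer to \cite{HSS17} for maximality. Verma, Hanawal and Hemachandra \cite{VHH20} show that a one-sided test identifies the optimal action in the strict class, and analyse Thompson sampling under an additional transitivity assumption. A contextual version appears in \cite{VHSS20}. These works give logarithmic instance-dependent bounds, which we do not pursue. Our uniform bound contradicts \cite[Theorem~3]{HSS16} and \cite[Proposition~1]{VHSS19}; Section~\ref{sec:ext} explains the discrepancy.

Several ingredients are borrowed. Inequality~\eqref{eq:key} is essentially \cite[Corollary~1]{HSS16}. Stopping at the first index that passes a one-sided test comes from \cite[Algorithm~2]{HSS16} and \cite{VHH20}. Sampling on a sparse fixed schedule goes back to Robbins \cite{Rob52}, and the rate $n^{2/3}$ for costly observations is familiar from partial monitoring \cite{CLS06}. So is the use of two indistinguishable instances for a lower bound \cite{BFPRS14}. Testing a closed hypothesis with a shrinking tolerance is classical \cite{Cov73,DP94}. What we add is the observation that the relaxed test bounds the regret directly, together with the direct proof of maximality and its exact range.

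\section{Background}
\label{sec:background}
We write $[K]=\{1,\dots,K\}$, and logarithms are natural. The only result we quote is Hoeffding's inequality \cite{Hoe63}: if $\hat p$ is the average of $m$ independent Bernoulli variables with mean $p$, then $\Prob{|\hat p-p|>\epsilon}\le 2e^{-2m\epsilon^2}$ for every $\epsilon>0$.

\section{Unsupervised Sensor Selection}
\label{sec:setup}
Fix $K\ge2$ sensors with known cumulative costs $0\le C_1\le\dots\le C_K$. An \emph{instance} $\theta$ is a distribution of $(Y,Y^1,\dots,Y^K)\in\{0,1\}^{K+1}$, where $Y$ is the hidden label. Its \emph{sensor distribution} $P_S$ is the law of $S=(Y^1,\dots,Y^K)$. In round $t$ the learner chooses $I_t\in[K]$ and sees the first $I_t$ sensor outputs of a fresh independent draw from $\theta$.

The error rate, loss and gap of action $i$ are
\[
\gamma_i=\Prob{Y^i\ne Y},\qquad \ell_i=C_i+\gamma_i,\qquad \Delta_i=\ell_i-\min_j\ell_j\le 1+C_K .
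\]
An action is \emph{optimal} if its gap is zero, and $a^*(\theta)$ is the smallest optimal action. The regret is $\Regret_n(\theta)=\sum_{t=1}^n\EE{\Delta_{I_t}}$. A class of instances is \emph{learnable} if a single algorithm has $\Regret_n(\theta)=o(n)$ on each of its members. A \emph{selector} is a map $a$ from sensor distributions to $[K]$. It is \emph{sound} for $\theta$ if $a(P_S)$ is optimal in $\theta$.

The \emph{ordered model} of \cite{HSS16} admits only instances with $\gamma_1\ge\dots\ge\gamma_K$. The \emph{unordered model} of \cite[Section~4]{VHSS19} admits all instances. Unless a model is named, each statement below holds in either one, with all instances taken from that model.

\section{When is Sublinear Regret Possible?}
\label{sec:learn}
For $i,j\in[K]$ put
\[
b_{ij}=\Prob{Y^i\ne Y^j}+C_i-C_j ,
\]
a number that depends on the instance only through $P_S$. If $Y^i\ne Y$, then $Y^i\ne Y^j$ or $Y^j\ne Y$. Hence $\gamma_i\le\Prob{Y^i\ne Y^j}+\gamma_j$, that is,
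\begin{equation}
\label{eq:key}
\ell_i-\ell_j\le b_{ij}.
\end{equation}

\begin{defi}[Weak Dominance \cite{HSS16}]
An instance $\theta$ is \emph{weakly dominant} if $k=a^*(\theta)$ satisfies
\begin{equation}
\label{eq:wd}
b_{kj}\le0\quad\text{for all } j>k .
\end{equation}
We write $\TWD$ for the class of these instances and $\cD$ for the set of their sensor distributions.
\end{defi}

\begin{thm}[Learnability]
\label{thm:learn}
The class $\TWD$ is learnable. More precisely, for every $\theta\in\TWD$ and every $n\ge1$, Algorithm~\ref{alg} has
\[
\Regret_n(\theta)\le(1+C_K)(n^{2/3}+2)+3n^{2/3}\sqrt{\log(Kn)} .
\]
\end{thm}

The theorem rests on the following proposition. Section~\ref{sec:algo} supplies the estimates that it requires.

\begin{prop}
\label{prop:stop}
Suppose that an optimal action $k$ satisfies \eqref{eq:wd}, and that $|\hat b_{ij}-b_{ij}|\le\epsilon$ for all $i<j$. Let
\begin{equation}
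\label{eq:rule}
I=\min\{\,i\in[K] : \hat b_{ij}\le\epsilon\ \text{ for all } j>i\,\}.
\end{equation}
Then $\Delta_I\le2\epsilon$.
\end{prop}
\begin{proof}
By \eqref{eq:wd}, $k$ belongs to the set in \eqref{eq:rule}, so $I\le k$. If $I=k$, then $\Delta_I=0$. If $I<k$, then \eqref{eq:key} gives $\Delta_I=\ell_I-\ell_k\le b_{Ik}\le\hat b_{Ik}+\epsilon\le2\epsilon$.
\end{proof}

The set in \eqref{eq:rule} always contains $K$, so the rule is defined for any input. With $\hat b=b$ and $\epsilon=0$ it is a selector, which we call $a_0$, and Proposition~\ref{prop:stop} shows that $a_0$ is sound on $\TWD$.

\begin{thm}[Maximality]
\label{thm:max}
Let $\theta\notin\TWD$ have a unique optimal action and sensor distribution $P_S\in\cD$. Then
\begin{enumerate}
\item[(a)] no selector that is sound on $\TWD$ is sound for $\theta$;
\item[(b)] $\TWD\cup\{\theta\}$ is not learnable.
\end{enumerate}
\end{thm}
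\begin{proof}
Take $\theta'\in\TWD$ with sensor distribution $P_S$, and let $k=a^*(\theta')$. The two instances have the same $b_{ij}$, so $k$ satisfies \eqref{eq:wd} in $\theta$ as well. By \eqref{eq:key}, $a^*(\theta)\le k$, and equality would put $\theta$ in $\TWD$. Thus the only optimal action of $\theta$ is smaller than every optimal action of $\theta'$. This proves (a), and shows that $\delta=\min_i\bigl(\Delta_i(\theta)+\Delta_i(\theta')\bigr)>0$. A learner sees only sensor outputs, so $I_t$ has the same law under both instances. Hence $\Regret_n(\theta)+\Regret_n(\theta')\ge\delta n$, which proves (b).
\end{proof}

\subsection{How Far Does Maximality Extend?}
This subsection compares Theorem~\ref{thm:max} with the printed statement. It is not needed for the proof of either theorem.

The selector $\awd$ of \cite{HSS16} returns the smallest $k$ such that
\begin{equation}
\label{eq:awd}
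b_{jk}>0\ \text{ for all } j<k,\qquad b_{kj}\le0\ \text{ for all } j>k .
\end{equation}
Its domain $\dom(\awd)$ is the set of sensor distributions for which such a $k$ exists. Theorem~2 of \cite{HSS16} is our Theorem~\ref{thm:max}(a), in the ordered model, with $\dom(\awd)$ in place of $\cD$. In two cases this makes no difference.

\begin{prop}
\label{prop:domain}
We have $\cD\subseteq\dom(\awd)$. Equality holds in the unordered model, and in the ordered model when $K=2$.
\end{prop}
\begin{proof}
If $\theta\in\TWD$ and $k=a^*(\theta)$, then $b_{jk}\ge\ell_j-\ell_k>0$ for $j<k$, so \eqref{eq:awd} holds.

Conversely, let $P_S$ and $k$ satisfy \eqref{eq:awd}. In the unordered model, take the label to be $Y=Y^k$. Then $\ell_j-\ell_k=b_{jk}$, which is positive for $j<k$ by \eqref{eq:awd} and nonnegative for $j>k$ because $C_j\ge C_k$. So $k$ is the smallest optimal action, and the instance is weakly dominant. For $K=2$, take $Y=Y^2$. This instance is ordered and has $\ell_1-\ell_2=b_{12}$, so it is weakly dominant.
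\end{proof}

In general, the hypothesis $P_S\in\cD$ cannot be relaxed at all.

\begin{prop}
\label{prop:sharp}
If an instance $\theta$ has $P_S\notin\cD$, then both conclusions of Theorem~\ref{thm:max} fail for $\theta$.
\end{prop}
For (a), change the value of $a_0$ at the single point $P_S$ to $a^*(\theta)$. The new selector is sound on $\TWD\cup\{\theta\}$. The corresponding change to the algorithm, which settles (b), is in the Appendix.

\begin{prop}
\label{prop:counter}
In the ordered model with $K=3$ and $(C_1,C_2,C_3)=(0,0.4,0.8)$, there is an instance with a unique optimal action and $P_S\in\dom(\awd)\setminus\cD$. Hence \cite[Theorem~2]{HSS16} is false as printed.
\end{prop}
\begin{proof}
Let $Y=0$, and let $S$ have the distribution
\[
\begin{array}{c|cccc}
s & (1,0,1) & (1,0,0) & (0,1,0) & (0,0,0)\\ \hline
P_S(s) & 0.1 & 0.2 & 0.2 & 0.5
\end{array}
\]
The error rates are $0.3>0.2>0.1$, so the instance is ordered. The pairs $(1,2)$, $(2,3)$ and $(1,3)$ disagree with probabilities $0.5$, $0.3$ and $0.2$. Thus $b_{12}=0.1$ and $b_{23}=-0.1$, and \eqref{eq:awd} holds with $k=2$.

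Now take any ordered instance with this sensor distribution. For $j=2,3$,
\[
\gamma_1-\gamma_j\le\gamma_1-\gamma_3\le\Prob{Y^1\ne Y^3}=0.2<C_j-C_1 ,
\]
so action $1$ is its unique optimal action. Since $b_{12}>0$, it is not weakly dominant. Therefore $P_S\notin\cD$, and Proposition~\ref{prop:sharp} gives the last claim.
\end{proof}

\section{Algorithm}
\label{sec:algo}
Algorithm~\ref{alg} reads all the sensors on a sparse, fixed set of rounds and applies rule \eqref{eq:rule} in the other rounds. It does not need to know the horizon. With one disagreement counter for each pair of sensors, it takes $O(K^2)$ operations per round.

\begin{algorithm}[ht]
\caption{USS with a relaxed stopping test}
\label{alg}
\begin{algorithmic}[1]
\STATE $m\leftarrow0$.
\FOR{$t=1,2,\dots$}
\IF{$m<t^{2/3}$}
\STATE Explore: play $K$, record $(Y^1,\dots,Y^K)$, and set $m\leftarrow m+1$.
\ELSE
\STATE For $i<j$, set $\hat b_{ij}\leftarrow(\text{fraction of the $m$ records with }Y^i\ne Y^j)+C_i-C_j$.
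\STATE Play the action given by \eqref{eq:rule} with $\epsilon=\epsilon_t:=t^{-1/3}\sqrt{\log(Kt)}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
At most $n^{2/3}+1$ of the first $n$ rounds explore. These rounds do not depend on the data, so the records are independent draws from $P_S$. In any other round $t$ we have $t\ge2$ and $m\ge t^{2/3}$. By Hoeffding's inequality and a union bound, the probability that $|\hat b_{ij}-b_{ij}|>\epsilon_t$ for some $i<j$ is at most $K^2e^{-2m\epsilon_t^2}\le t^{-2}$. Outside this event, Proposition~\ref{prop:stop} gives $\Delta_{I_t}\le2\epsilon_t$. Every gap is at most $1+C_K$, so
\[
\Regret_n(\theta)\le(1+C_K)\Bigl(n^{2/3}+1+\sum_{t\ge2}t^{-2}\Bigr)+2\sum_{t=1}^n\epsilon_t .
\]
The bound follows from $\sum_{t\ge2}t^{-2}\le1$ and $\sum_{t=1}^n t^{-1/3}\le\frac32n^{2/3}$.
\end{proof}

\subsection{Extensions and Consequences}
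\label{sec:ext}

\noindent
{\it Strong Dominance:}
An instance is strongly dominant if, almost surely, every sensor after a correct one is also correct. In that case \eqref{eq:key} is an equality for $i<j$, so every optimal action satisfies \eqref{eq:wd}. Theorem~\ref{thm:learn} thus includes the learnability of these instances \cite[Theorem~1]{HSS16}.

\medskip\noindent
{\it Ties:}
The proof of Theorem~\ref{thm:learn} requires only that \emph{some} optimal action satisfy \eqref{eq:wd}. It therefore also covers the convention of \cite{VHSS19}, which uses the largest optimal action. This also settles Theorem~\ref{thm:max} without the uniqueness assumption. Let $\theta'$ and $k$ be as in its proof. If $k$ is optimal in $\theta$, then $a_0$ is sound on $\TWD\cup\{\theta\}$ and Algorithm~\ref{alg} learns this class. If $k$ is not optimal in $\theta$, then by \eqref{eq:key} and \eqref{eq:wd} neither is any $j>k$. So $\theta$ and $\theta'$ share no optimal action, and (a) and (b) follow as before.

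\medskip\noindent
{\it The Role of the Tolerance:}
Take $K=2$, $\gamma_1=\gamma_2$ and $\Prob{Y^1\ne Y^2}=C_2-C_1=1/4$. This instance lies in $\TWD$ and has $\Delta_2=1/4$. By the central limit theorem, the empirical disagreement exceeds $1/4$ with probability tending to $1/2$. Applying $\awd$ to the empirical distribution, as in the proof of \cite[Proposition~1]{HSS16}, therefore gives linear regret here. The tolerance in \eqref{eq:rule} removes this problem. Remark~1 of \cite{VHSS19} warns that relaxing the test in this direction can make their algorithm settle on a wrong sensor. Algorithm~\ref{alg} avoids this because it keeps reading all the sensors whatever the test says.

\medskip\noindent
{\it Earlier Negative Claims:}
Theorem~3 of \cite{HSS16} asserts that the minimax regret over $\TWD$ is linear. Proposition~1 of \cite{VHSS19} asserts that the class is not learnable when equality is allowed in \eqref{eq:wd}. Theorem~\ref{thm:learn} refutes both. The two arguments fix $C_2-C_1=1/4$ and compare an instance like the one above with a second instance that has disagreement probability $1/4+\eta$ and optimal action $2$. These are indeed hard to distinguish when $\eta$ is small. However, action $1$ is optimal in the first and, by \eqref{eq:key}, loses at most $\eta$ per round in the second. A learner can therefore afford to play action $1$ until the data separate them.

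\section{Conclusions}
Both parts of the weak dominance theorem come from the inequality $\ell_i-\ell_j\le b_{ij}$. Applied to the chosen action and an optimal one, it gives sublinear regret uniformly over $\TWD$. Applied to two instances with the same sensor distribution, it gives maximality. An instance outside $\TWD$ with a unique optimal action can be added to $\TWD$ without losing learnability exactly when no weakly dominant instance has the same sensor distribution.

\section{Appendix}
\subsection*{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
It remains to show that $\TWD\cup\{\theta\}$ is learnable. Let $\hat P$ be the empirical distribution of the records, and let $\|\cdot\|$ be the maximum norm over $\{0,1\}^K$. Modify Algorithm~\ref{alg} as follows: in a round $t$ that does not explore, play $a^*(\theta)$ if $\|\hat P-P_S\|\le\epsilon_t$, and otherwise act as before. The records are unaffected by this change. If the true sensor distribution is $Q$, Hoeffding's inequality gives, in every such round,
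\[
\Prob{\|\hat P-Q\|>\epsilon_t}\le2^{K+1}(Kt)^{-2},
\]
and these bounds have a finite sum.

Under $\theta$ we have $Q=P_S$, so the rounds that do not explore contribute $O(1)$ to the regret, and $\Regret_n(\theta)=O(n^{2/3})$. Under an instance of $\TWD$ we have $Q\in\cD$, so $Q\ne P_S$ and $2\epsilon_t<\|Q-P_S\|$ for all large $t$. For such $t$ the modification takes effect only if $\|\hat P-Q\|>\epsilon_t$. It therefore adds only an instance-dependent constant to the bound of Theorem~\ref{thm:learn}.
\end{proof}

\end{document}
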